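# Optimal locally private estimation in polynomial time, with any number of nuisance parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest asymptotic mean squared error with which $r$ functions of a $d$-dimensional parameter can be estimated under $\varepsilon$-local differential privacy, and we settle the complexity of finding a mechanism that attains it. The sharp constant is the value of a design problem for a single private channel. No fully interactive protocol improves on it, and two rounds attain it. For each fixed $r$, the design problem is solvable in polynomial time, however many nuisance parameters the model has. On $k$ symbols, relative accuracy $\delta$ takes time $k^{O(r)}$ times a polynomial in the input length and $\log(1/\delta)$. On an arbitrary sample space, simulated scores suffice, and the cost is polynomial in $d$, $1/\delta$ and a condition number. Under the Exponential Time Hypothesis, the exponent cannot be reduced to $o(r)$.

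## 1 Introduction

We study how to choose the best mechanism for estimation under local differential privacy, where each user randomizes her observation before releasing it. The mechanism determines the Fisher information of the released data, and hence the error of the best estimator.

For a single parameter, Steinberger (2024) showed that the optimal asymptotic variance is the inverse of the largest Fisher information of a private channel. He finds the channel by dividing the sample space into $k$ cells and solving a linear program with $2^k$ variables.

Models with several parameters raise two further difficulties. The information is a matrix, and in general no channel maximizes it in all directions. Moreover, the number of cells typically grows exponentially with the dimension. Both difficulties arise even if we want only one coefficient of a regression model. We therefore ask what the optimal error is in such models, and whether an optimal mechanism can be found efficiently.

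We answer both questions for squared error. The complexity turns out to be governed by the number $r$ of quantities to be estimated. The dimension of the model and the size of the sample space enter only polynomially, and the latter can be removed altogether.

The intuition is that a user may as well release her contribution to the final estimate, which is a vector in $\mathbb R^r$. In terms of this vector the design problem is linear, and its Lagrangian assigns a cost to each pair of an input and a report. Privacy confines the probability of the pair to an interval, so the best choice is to threshold the cost. Only polynomially many threshold rules need to be considered.

**Related work.** Duchi and Ruan (2024) and Barnes et al. (2020) bound private estimation error up to constant factors. Sharp constants are known for particular problems, including discrete distributions (Ye and Barg, 2019) and the scalar Gaussian mean at small $\varepsilon$ (Kalinin and Steinberger, 2024). Steinberger (2024) proves convolution and minimax theorems for sequentially interactive protocols in any dimension, and identifies and attains the optimal variance for $d=1$. Amorino and Gloter (2025) study information maximization on continuous spaces. Our efficiency theorem assumes a compact parameter set and Lipschitz derivatives, and covers every $d$ and fully interactive protocols.

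The exponential linear program is due to Kairouz et al. (2016). For two hypotheses, Pensia et al. (2023) gave a polynomial algorithm when the number of outputs is fixed, and Ghazi et al. (2026) gave an $O(k^3)$ algorithm for every $f$-divergence. Through the $\chi^2$-divergence, the latter covers $d=r=1$. A recent preprint (arXiv:2612.28090) studies the structure and complexity of optimal channels for the $f$-information among several hypotheses. These utilities are sums over the outputs of the channel, and we claim nothing new for such a sum with a fixed number of hypotheses. Our criterion inverts a sum of matrices whose size is part of the input.

**Outline.** Section 2 defines the design problem and Section 3 states the results. Sections 4–7 contain the proofs. Section 8 treats two other design criteria.

## 2 Problem Setting

We write $|\cdot|$ for the Euclidean norm. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For functions on the sample space $(\mathcal X,\mu)$, we write $\langle b,f\rangle=\int bf\,d\mu$ and $\|f\|_1=\int|f|\,d\mu$.

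**Private channels.** Fix $\varepsilon>0$, and put $\lambda=e^\varepsilon-1$ and $\kappa=\lambda/(2+\lambda)$. A *channel* is a Markov kernel of the form
$$
Q(dz\mid x)=b_z(x)\,\nu(dz),\qquad 1\le b_z(x)\le 1+\lambda .
$$
This is the usual requirement that the output densities of any two inputs differ by a factor of at most $e^\varepsilon$, with their infimum absorbed into $\nu$. The mass of $\nu$ is at most one. Randomized post-processing into a finite set gives another channel. A *mixture* picks one of several channels independently of $x$, and releases its index and its output.

**Information and variance.** A *local problem* is a triple $(p,\dot p,C)$. Here $p$ is a probability density, $\dot p:\mathcal X\to\mathbb R^d$ is integrable with integral zero and linearly independent components, and $C\in\mathbb R^{d\times r}$ is nonzero. For a model $p_\theta$ and a target $\psi(\theta)\in\mathbb R^r$, these are the density, its gradient in $\theta$, and the transposed Jacobian of $\psi$.

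The score and the Fisher information of the output $Z$ are
$$
\xi(z)=\frac{\langle b_z,\dot p\rangle}{\langle b_z,p\rangle},\qquad I(Q)=\mathbb E\,\xi(Z)\xi(Z)^\top ,
$$
where the input has density $p$. Since $\dot p$ integrates to zero, $|\xi|\le\lambda\|\dot p\|_1$. The information of a mixture is the corresponding average of the information matrices. Define
$$
V(Q)=\sup_{U\in\mathbb R^{d\times r}}\big\{2\langle U,C\rangle-\operatorname{tr}(U^\top I(Q)U)\big\},\qquad V^*=\inf_Q V(Q).
$$
When $I(Q)$ is invertible, $V(Q)$ is the Cramér–Rao bound $\operatorname{tr}(C^\top I(Q)^{-1}C)$. The *design problem* is to find $Q$ with $V(Q)\le(1+\delta)V^*$.

**Locally unbiased channels.** For a channel with a bounded output $Y\in\mathbb R^r$, let
$$
A(Q)=\int\dot p(x)\,\mathbb E[Y\mid x]^\top d\mu(x)=\mathbb E\,\xi Y^\top .
$$
Expanding $\mathbb E|U^\top\xi-Y|^2\ge0$ gives
$$
2\langle U,C\rangle-\operatorname{tr}(U^\top I(Q)U)\ \le\ \mathcal L(Q,U):=\mathbb E|Y|^2+2\langle U,C-A(Q)\rangle. \tag{1}
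$$
We call $Q$ *locally unbiased* if $A(Q)=C$. In that case (1) gives $V(Q)\le\mathbb E|Y|^2$.

**Protocols.** A *protocol* for $n$ users with i.i.d. data produces a transcript whose conditional law given the data is
$$
\prod_{i=1}^n b_{i,t}(x_i)\,\nu(dt),\qquad 1\le b_{i,t}\le1+\lambda . \tag{2}
$$
This includes fully interactive protocols, in which users post messages in an adaptive order and may speak many times. The likelihood of such a transcript has one factor per user, and local privacy says that each factor varies by at most $e^\varepsilon$.

## 3 Main Results

Our algorithms rest on two lemmas, both proved in Section 4. The first makes the design problem linear.

**Lemma 1.** *Let $K$ be a positive integer such that $\lambda\|\dot p\|_1\le K$ and $1/K\le\|C\|\le K$, and such that some channel $Q_0$ has $I(Q_0)\succeq \mathrm{Id}/K$. Then $K^{-4}\le V^*\le K^3$. Moreover, let $1/\delta\ge2$ be an integer, and put*
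$$
\rho=K^3/\delta,\qquad \Delta=\delta/(rK^2),\qquad G=\Delta\mathbb Z^r\cap[-\rho,\rho]^r .
$$
*Then some locally unbiased channel with outputs in $G$ has $\mathbb E|Y|^2\le(1+5\delta)V^*$.*

The size of $G$ is exponential in $\log(1/\delta)$. The second lemma handles output sets of this size.

**Lemma 2.** *Let $\mathcal X=\{1,\dots,k\}$ with $k\ge2$, and let $\lambda$ be rational. Let $F\subset\mathbb Q^m$ be a finite set over which rational linear functions can be minimized in polynomial time. Consider a rational program*
$$
\text{minimize }\sum_x c_x\cdot y_x+c'\cdot v\quad\text{subject to}\quad\sum_xB_xy_x+B'v\ge h,
$$
*where $v$ is a free vector and $y_x=\mathbb E[Y\mid x]$ for some channel with outputs in $F$. If the optimum is finite, an exactly optimal channel can be computed in time $k^{O(m)}\operatorname{poly}(L)$. Here $L$ bounds the bit length of the input and of each element of $F$.*

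Together they solve the design problem on a finite sample space.

**Theorem 3.** *Suppose that $|\mathcal X|=k$ and that $(p,\dot p,C,\lambda)$ is rational, with bit length $L$. For $\delta\in(0,1)$, one can compute in time $k^{O(r)}\operatorname{poly}(L+\log(1/\delta))$ a locally unbiased channel with at most $k+dr$ outputs and*
$$
V(Q)\le\mathbb E|Y|^2\le(1+\delta)V^* .
$$

*Proof.* Let $Q_0$ be randomized response, $Q_0(z\mid x)=(1+\lambda\mathbf 1[z=x])/(k+\lambda)$. Its information matrix is rational and positive definite, with smallest eigenvalue at least $1/\operatorname{tr}I(Q_0)^{-1}$. So we can compute a number $K$ of polynomial bit length that is valid in Lemma 1. Take the grid $G$ for accuracy $1/\lceil5/\delta\rceil$, and let $F=\{(y,|y|^2):y\in G\}$.

Minimizing a linear function over $F$ amounts to minimizing $r$ univariate quadratics over an arithmetic progression. For each of them, it suffices to check the endpoints and the neighbors of the stationary point.

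Both $\mathbb E|Y|^2$ and $A(Q)$ are linear in the conditional means of $(Y,|Y|^2)$. Hence Lemma 2 minimizes $\mathbb E|Y|^2$ subject to $A(Q)=C$, and Lemma 1 bounds the minimum. Finally, keep the functions $b_y$ of the resulting channel fixed and optimize its weights $\nu(y)$. This is a linear program with $k+dr$ equality constraints, so a basic optimal solution has at most $k+dr$ outputs. ∎

High-dimensional or continuous data cannot be listed symbol by symbol. For such data it is enough to simulate the score, if we accept polynomial dependence on $1/\delta$.

**Theorem 4.** *Let $\mathcal X$ be arbitrary and $\dot p=s\,p$. Suppose that a known integer $M\ge2$ satisfies*
$$
\lambda,\|C\|\in[1/M,M],\qquad \mathbb E|s(X)|^2\le M,\qquad \min_{|u|=1}\mathbb E|u\cdot s(X)|\ge1/M .
$$
*For $\delta\in(0,1)$, an algorithm using $(drM/\delta)^{O(r)}$ independent copies of $s(X)$ and operations on real numbers returns a channel $Q$ with $\mathbb E\,V(Q)\le(1+\delta)V^*$. Applying $Q$ to an input $x$ takes one evaluation of $s(x)$ and $(drM/\delta)^{O(r)}$ operations.*

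The expectation is over the simulation, and the channel is private for every outcome of it. In both theorems the exponent has the right order.

**Theorem 5.** *Fix any rational $\lambda>0$. Under the Exponential Time Hypothesis, there is no function $f$ such that $V^*$ can be approximated within a factor $1+\delta$ in time $f(r)(L/\delta)^{o(r)}$ on finite rational instances of bit length $L$. This holds even when $d=r$ and $p$ is strictly positive.*

It remains to show that $V^*$ is the right statistical quantity. Call a model and target *regular* if the following hold:

- The parameter set $\Theta\subset\mathbb R^d$ is compact and convex, with nonempty interior.
- The map $\theta\mapsto p_\theta\in L^1(\mu)$ is injective and has a Lipschitz derivative $\dot p_\theta$, with linearly independent components at each $\theta$.
- The target $\psi$ has a Lipschitz, nowhere zero transposed Jacobian $C_\theta$.

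Write $V^*(\theta)$ for the value of the local problem at $\theta$. Consider the following procedure.

1. Obtain a rough estimate $\hat\theta$ from $n_0=\lceil n^{2/3}\rceil$ users, through a fixed channel.
2. Give the other users a nearly optimal locally unbiased channel for $\hat\theta$. Average their reports to get $\bar Y$, and return $\hat\psi=\psi(\hat\theta)+\bar Y-\mathbb E_{\hat\theta}Y$.

**Theorem 6.** *For a regular model and target, $V^*(\theta)$ is continuous. Every sequence of protocols and estimators satisfies, at every interior point $\theta_0$,*
$$
\lim_{h\to0}\ \liminf_{n\to\infty}\ \sup_{|\theta-\theta_0|\le h} n\,\mathbb E_\theta|\hat\psi-\psi(\theta)|^2\ \ge\ V^*(\theta_0).
$$
*The two-round procedure, with the choices made in Section 7, satisfies*
$$
n\,\mathbb E_\theta|\hat\psi-\psi(\theta)|^2\le V^*(\theta)+o(1)\qquad\text{uniformly on }\Theta .
$$

## 4 Proofs of Lemmas 1 and 2

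We first turn an arbitrary channel into one that reports an estimate, as in the classical theory of optimal design (Elfving, 1952). We then solve the resulting linear program through its dual.

**Reporting an estimate.** Every channel has $I(Q)\preceq K^2\mathrm{Id}$, so $V^*\ge\|C\|^2/K^2\ge K^{-4}$. Also $V^*\le V(Q_0)\le K^3$.

Choose $Q$ with $V(Q)\le(1+\delta)V^*$. Let $Q'$ be the mixture of $Q$ and $Q_0$ with weights $1-\delta$ and $\delta$, and let $\xi'$ be its score. Then $I(Q')\succeq(1-\delta)I(Q)$ and $I(Q')\succeq(\delta/K)\mathrm{Id}$. The report $Y=C^\top I(Q')^{-1}\xi'$ therefore satisfies
$$
\mathbb E\,\xi'Y^\top=C,\qquad |Y|\le\rho,\qquad \mathbb E|Y|^2=V(Q')\le\frac{1+\delta}{1-\delta}V^*\le(1+4\delta)V^* .
$$
Round each coordinate of $Y$ randomly, without bias, to a neighboring grid value. This preserves $\mathbb E[Y\mid x]$ and adds at most $r\Delta^2/4\le\delta K^{-4}\le\delta V^*$ to the second moment. Lemma 1 follows. ∎

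**Writing the linear program.** For $S\subseteq\{1,\dots,k\}$, let $b_S=1+\lambda\mathbf 1_S$. These are the staircase vectors of Kairouz et al. (2016). Every vector in $[1,1+\lambda]^k$ is a convex combination of them. Thus the channels with outputs in $F$ are exactly the kernels
$$
Q(g\mid x)=\sum_Sw_{S,g}\,b_S(x),\qquad w\ge0,\qquad \sum_{S,g}w_{S,g}\,b_S(x)=1\ \text{ for all }x .
$$
Substituting $y_x=\sum_{S,g}w_{S,g}b_S(x)g$ gives a linear program in $(w,v)$. Its dual maximizes $\sum_x\alpha_x+h\cdot u$ subject to $u\ge0$, $B'^\top u=c'$, and
$$
\sum_xb_S(x)\,a_x\cdot(g,1)\ge0\quad\text{for all }S\text{ and all }g\in F, \tag{3}
$$
where $a_x=(c_x-B_x^\top u,\,-\alpha_x)\in\mathbb R^{m+1}$.

**Finding a violated constraint by thresholding.** We use the principle that a maximizer of a convex function of a few sums can be found among the maximizers of its linearizations, which are threshold rules. See Onn and Rothblum (2004) for this principle in combinatorial optimization, and Kotłowski (2014) for its cost-sensitive form in classification.

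Given $(\alpha,u)$, let $(S^*,g^*)$ minimize the left side of (3). With $g^*$ fixed, the sum separates over $x$, so we may take $S^*=\{x:a_x\cdot(g^*,1)<0\}$. Although $g^*$ is unknown, this set belongs to the family
$$
\mathcal S=\big\{\{x:a_x\cdot\zeta<0\}:\ \zeta\in\mathbb R^{m+1}\big\}.
$$
Homogeneous halfspaces in $\mathbb R^{m+1}$ have VC dimension $m+1$, so Sauer's lemma gives $|\mathcal S|\le(k+1)^{m+1}$.

To list $\mathcal S$, add the points $a_x$ one at a time and try both extensions of each set found so far. A candidate $S$ is realizable exactly when the system consisting of $a_x\cdot\zeta\le-1$ for $x\in S$, and $a_x\cdot\zeta\ge0$ for the other points added so far, is feasible. This takes at most $2k(k+1)^{m+1}$ linear feasibility tests.

For each $S\in\mathcal S$, the left side of (3) is affine in $g$, so we can minimize it over $F$. We thereby either find a violated constraint or certify that none exists.

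**Recovering the channel.** We use the following result of Grötschel et al. (1988, Theorem 6.4.9 and Lemma 6.5.15). Suppose that a rational linear program has a finite optimum and is given by a separation oracle that returns constraints of bounded bit length. Then one can compute an optimal solution, together with optimal multipliers supported on constraints returned by the oracle. The running time and the number of oracle calls are polynomial in the number of variables and the bit lengths.

Apply this result to the dual program. Its multipliers are an optimal $(w,v)$ with polynomially many nonzero entries, which proves Lemma 2. ∎

## 5 Proof of Theorem 4

We run stochastic gradient descent and ascent on the Lagrangian in (1), in the manner of Nemirovski et al. (2009). Only $\nu$ and $U$ are stored, because they determine the best response at every input. We may assume that $1/\delta\ge2$ is an integer.

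**Constructing a reference channel.** Let $Q_0$ output $(j,\sigma)\in\{1,\dots,d\}\times\{\pm1\}$ with probability $(1+\sigma\kappa s_j/|s|)/(2d)$, where $0/0=0$. This is a channel, because $(1+\kappa)/(1-\kappa)=1+\lambda$. For a unit vector $u$, the Cauchy–Schwarz inequality gives
$$
\mathbb E[(u\cdot\xi)\,\sigma u_j]=\frac\kappa d\,\mathbb E\frac{(u\cdot s)^2}{|s|}\ge\frac\kappa d\,\frac{(\mathbb E|u\cdot s|)^2}{\mathbb E|s|}\ge\frac{\kappa}{dM^{5/2}} .
$$
Since $|\sigma u_j|\le1$ and $\kappa\ge1/(3M)$, we get $I(Q_0)\succeq\mathrm{Id}/K$ with $K=9d^2M^7$. Lemma 1 applies with this $K$. Let $G$ and $Q^\circ$ be its grid and channel, and put $R=K^2/\delta$ and
$$
\mathcal N=\Big\{\nu\in\mathbb R_+^G:\ \frac1{1+\lambda}\le\sum_y\nu_y\le1\Big\},\qquad \mathcal U=\{U:\|U\|\le R\}.
$$
The base measure $\nu^\circ$ of $Q^\circ$ belongs to $\mathcal N$.

**Thresholding the costs.** Given $\nu\in\mathcal N$, $U\in\mathcal U$ and a score $s$, assign to $y\in G$ the cost $c_y=|y|^2-2s^\top Uy$. Start from $q=\nu$. In order of increasing cost, with a fixed rule for ties, raise each $q_y$ towards $(1+\lambda)\nu_y$ until the total mass is one. Call the result $q(\nu,U,s)$. Let $\tau$ be the cost at which the process stops, and put
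$$
g_y=\min\{c_y-\tau,\ (1+\lambda)(c_y-\tau)\}.
$$
Any probability vector $q'$ with $\nu'\le q'\le(1+\lambda)\nu'$ satisfies
$$
q'\cdot c=\tau+\sum_yq'_y(c_y-\tau)\ge\tau+\nu'\cdot g,
$$
with equality for $(q',\nu')=(q,\nu)$. Consequently,
$$
q\cdot c-q'\cdot c\le g\cdot(\nu-\nu'). \tag{4}
$$

**Running the iteration.** Start anywhere in $\mathcal N\times\mathcal U$. At step $t=1,\dots,T$, let $Q_t$ be the channel $x\mapsto q(\nu_t,U_t,s(x))$. Draw a fresh score $s_t=s(X_t)$, and compute the corresponding $q_t$ and $g_t$. Set
$$
H_t=2\Big(C-s_t\sum_yq_{t,y}\,y^\top\Big),\qquad
(\nu_{t+1},U_{t+1})=\operatorname{Proj}_{\mathcal N\times\mathcal U}(\nu_t-\eta g_t,\ U_t+\eta H_t).
$$
Given the past, the mean of $H_t$ is $\bar H_t=2(C-A(Q_t))$. We also have
$$
|g_t|\le2(1+\lambda)\sqrt{|G|}\,\big(r\rho^2+2R\sqrt r\rho|s_t|\big),\qquad \|H_t\|\le2K+2\sqrt r\rho|s_t| .
$$
So the conditional mean of $|g_t|^2+\|H_t\|^2$ is at most $\Gamma^2$, for a known $\Gamma=(drM/\delta)^{O(r)}$. The diameter of $\mathcal N\times\mathcal U$ is at most $D=2+2R$. Take $\eta=D/(\Gamma\sqrt T)$.

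Since $Q^\circ$ is locally unbiased, $\mathcal L(Q^\circ,U)\le(1+5\delta)V^*$ for every $U$. Applying (4) with $q'=Q^\circ(\cdot\mid X_t)$ gives
$$
\mathbb E\,\mathcal L(Q_t,U_t)\le(1+5\delta)V^*+\mathbb E\,g_t\cdot(\nu_t-\nu^\circ).
$$
The regret bound for projected gradient descent (Zinkevich, 2003) states that, on every sample path and for every $U\in\mathcal U$,
$$
\sum_t\big[g_t\cdot(\nu_t-\nu^\circ)+\langle H_t,U-U_t\rangle\big]\le\frac{D^2}{2\eta}+\frac\eta2\sum_t\big(|g_t|^2+\|H_t\|^2\big).
$$
The matrices $\bar H_t-H_t$ are martingale differences, so
$$
\mathbb E\max_{U\in\mathcal U}\sum_t\langle\bar H_t-H_t,U-U_t\rangle=R\,\mathbb E\Big\|\sum_t(\bar H_t-H_t)\Big\|\le R\Gamma\sqrt T .
$$
Let $\bar Q$ be the average of the kernels $Q_t$, which is a channel with outputs in $G$. Since $\mathcal L(Q_t,U)=\mathcal L(Q_t,U_t)+\langle\bar H_t,U-U_t\rangle$, the last three displays give
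$$
\mathbb E\max_{U\in\mathcal U}\mathcal L(\bar Q,U)\le(1+5\delta)V^*+\frac{2D\Gamma}{\sqrt T}\le(1+6\delta)V^*
$$
for $T=\lceil(2D\Gamma K^4/\delta)^2\rceil$.

**Bounding the variance.** Return the mixture $Q$ of $\bar Q$ and $Q_0$ with weights $1-\delta$ and $\delta$. The supremum defining $V(Q)$ is attained at $U_Q=I(Q)^{-1}C$, which lies in $\mathcal U$. By (1),
$$
V(Q)\le2\langle U_Q,C\rangle-(1-\delta)\operatorname{tr}(U_Q^\top I(\bar Q)U_Q)\le\frac{\mathcal L(\bar Q,(1-\delta)U_Q)}{1-\delta}.
$$
Hence $\mathbb E\,V(Q)\le(1+6\delta)V^*/(1-\delta)$, and it remains to rescale $\delta$. Each iteration, including the projection, and each application of $Q$ takes $\operatorname{poly}(|G|,d,r)$ operations. ∎

## 6 Proof of Theorem 5

Under the Exponential Time Hypothesis, no algorithm decides in time $f(\ell)N^{o(\ell)}$ whether an $N$-vertex graph has a clique of size $\ell$ (Chen et al., 2006). We encode this problem in a zonotope, that is, a sum of segments $[-a,a]$ whose endpoints $a$ are called generators. We then encode the zonotope in a local problem. Related parameterized hardness results for zonotopes are due to Froese et al. (2025), and we claim no priority for the intermediate step. Assume $2\le\ell\le N$.

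**Encoding the graph in a zonotope.** Identify $\mathbb R^2$ with $\mathbb C$. Represent vertex $u\in\{1,\dots,N\}$ by the four points
$$
\mathrm i^{\,j}(1+\mathrm i)\frac{u+1+\mathrm i}{u+1-\mathrm i},\qquad j=0,1,2,3 .
$$
For $j=0$, these points are distinct and lie in an arc of angle less than $\pi/2$. We thus obtain a set $\Omega$ of $4N$ distinct rational points of squared norm $2$. Let $\gamma=2-\max_{q\ne q'\in\Omega}q\cdot q'$. The coordinates of each point have a common denominator of at most $5N^2$, so $1/(25N^4)\le\gamma\le2$.

Put $m=2\ell+1$ and $Z_0=[-1,1]\times(\operatorname{conv}\Omega)^\ell\subset\mathbb R^m$. A centrally symmetric polygon is a zonotope with one generator for each pair of opposite edges. Hence $Z_0$ is a zonotope with $O(\ell N)$ rational generators. Each of its vertices $v=(\pm1,v_1,\dots,v_\ell)$ has $|v|^2=m$.

For each $i<j$ and each $(q,q')\in\Omega^2$ representing adjacent vertices, form two vectors. They have first coordinate $\pm(4-\gamma)$, the point $q$ in block $i$, the point $q'$ in block $j$, and zeros elsewhere. Let $E$ be the number of such pairs of vectors, and let $Z_1$ be the zonotope they generate. Its points have norm at most $W=10E+1$.

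For a vertex $v$ of $Z_0$, we have $\max_{w\in Z_1}v\cdot w=\sum_a|a\cdot v|$, summed over the generators of $Z_1$. One pair contributes
$$
2\max\{4-\gamma,\ |q\cdot v_i+q'\cdot v_j|\}=2(4-\gamma)+2\gamma\,\mathbf 1[(v_i,v_j)=\pm(q,q')].
$$
The maximum is therefore $2(4-\gamma)E+4\gamma\,e(v)$, where $e(v)$ counts the pairs $i<j$ for which $v_i$ and $v_j$ represent adjacent vertices. Define
$$
H=2(4-\gamma)E+4\gamma\binom\ell2,\qquad \eta=\frac{\gamma}{10mW^2},\qquad Z=Z_0+\eta Z_1,\qquad D=\max_{z\in Z}|z|^2\ge m .
$$

Suppose that there is no clique. By convexity, $D$ is attained at a point $v+\eta w$ with $v$ a vertex of $Z_0$. Thus $D\le m+2\eta(H-4\gamma)+\eta^2W^2$, and
$$
m^2/D\ge2m-D\ge m-2\eta H+7\eta\gamma. \tag{5}
$$

Suppose instead that there is a clique, and choose $z=v+\eta w$ with $v\cdot w=H$. The set $Z$ is invariant under changing the sign of the first coordinate, and under multiplying any one block by $\mathrm i$. A uniform point in the orbit of $z$ has mean zero and a diagonal covariance matrix $\Sigma$. Its diagonal entries are $z_0^2$ and two copies of each $|z_i|^2/2$. They are within $3\eta W\le1/2$ of one, and their sum is at least $m+2\eta H$. Using $1/(1+t)\le1-t+2t^2$ for $|t|\le1/2$, we obtain
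$$
\operatorname{tr}\Sigma^{-1}\le m-2\eta H+18m\eta^2W^2\le m-2\eta H+2\eta\gamma. \tag{6}
$$

**Encoding the zonotope in a local problem.** Take two symbols $\oplus,\ominus$ of probability $1/2$ each. For each generator $a$ of $Z$, add two symbols $x_a^\pm$, which for now have probability zero. Put $d=r=m+1$ and $\omega=2\kappa$, and set
$$
\dot p(\oplus)=(1,0)=-\dot p(\ominus),\qquad \dot p(x_a^\pm)=(0,\pm a),\qquad C=\operatorname{diag}(B,\mathrm{Id}_m),\quad B=\lceil m\lambda^2/\omega\rceil .
$$

Consider an output of any channel, with function $b$. Write its score as $\xi=(\xi_0,\xi')$, and let $\beta=(b(\oplus)+b(\ominus))/2$. Then
$$
|\xi_0|\le\omega,\qquad \xi'\in(\lambda/\beta)Z,\qquad 1\le\min\{b(\oplus),b(\ominus)\}=\beta(1-|\xi_0|/2).
$$
Since $\lambda(1-\omega/2)=\omega$, it follows that
$$
\frac{|\xi'|^2}{D}\le\lambda^2\Big(1-\frac{|\xi_0|}2\Big)^2\le\omega^2+\lambda^2(\omega-|\xi_0|)\le\omega^2+\frac{\lambda^2}{\omega}(\omega^2-\xi_0^2).
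$$
Put $t=1-\mathbb E\xi_0^2/\omega^2\in[0,1]$. Restricting $U$ to matrices $\operatorname{diag}(u_0,u\,\mathrm{Id}_m)$ gives $V(Q)\ge B^2/\mathbb E\xi_0^2+m^2/\mathbb E|\xi'|^2$. By the choice of $B$,
$$
\omega^2V(Q)\ge B^2(1+t)+\frac{m^2}D\Big(1-\frac{\lambda^2t}\omega\Big)\ge B^2+\frac{m^2}D. \tag{7}
$$

When there is a clique, consider the following channel. Draw $z$ uniformly from the orbit above, and write $z=\sum_at_aa$ with $|t_a|\le1$. Define $\phi(\oplus)=1$, $\phi(\ominus)=-1$ and $\phi(x_a^\pm)=\pm t_a$. Release $z$, together with a sign $\sigma$ drawn with probability $(1+\sigma\kappa\phi(x))/2$. The score is $\sigma\omega(1,z)$, so
$$
\omega^2V(Q)=B^2+\operatorname{tr}\Sigma^{-1}. \tag{8}
$$

**Comparing the two cases.** By (5)–(8), the values of $\omega^2V^*$ in the two cases lie on opposite sides of a known interval of length $5\eta\gamma$. This is a relative gap of $N^{-O(1)}$.

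Now mix $p$ with the uniform distribution, giving the latter weight $\tau$. Every $\langle b,p\rangle$ changes by a factor in $[1-\tau\lambda,1+\tau\lambda]$, and hence so does $V^*$. A suitable $\tau=N^{-O(1)}$ makes $p$ strictly positive and preserves half of the gap. The resulting instance has $L,1/\delta=N^{O(1)}$ and $r=2\ell+2$, which proves the theorem. ∎

## 7 Proof of Theorem 6

We combine the van Trees inequality (Gill and Levit, 1995) with a pilot estimate. Gill and Massar (2000) use this scheme in quantum estimation, and Steinberger (2024) uses a private pilot estimate for $d=1$. Constants below depend only on the model, the target and $\varepsilon$.

**Constructing a pilot channel.** Consider the functions
$$
\int_0^1u\cdot\dot p_{\theta+tau}\,dt,\qquad |u|=1,\quad a\ge0,\quad \theta,\ \theta+au\in\Theta .
$$
They form a compact subset of $L^1$. Each equals either $(p_{\theta+au}-p_\theta)/a$ or $u\cdot\dot p_\theta$, so none is zero. For each such $f$, the functional $\langle\operatorname{sgn}f,\cdot\rangle$ is positive near $f$. By compactness, there are finitely many functions $\phi_j:\mathcal X\to\{\pm1\}$ such that $\max_j|\langle\phi_j,f\rangle|$ is bounded away from zero on the whole set.

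Let $Q_0$ release a uniform index $j$, and a sign $\sigma$ drawn with probability $(1+\sigma\kappa\phi_j(x))/2$. For some $c>0$, we have $I_\theta(Q_0)\succeq c\,\mathrm{Id}$ on $\Theta$, and the output distributions at $\theta$ and $\theta'$ are at distance at least $c|\theta-\theta'|$. In particular, a single $K$ is valid in Lemma 1 for all $\theta$.

**Comparing nearby parameters.** Fix $\theta_0\in\Theta$ and $h>0$. Let $J$ lie in the closed convex hull of the matrices $I_\theta(Q)$, over all channels $Q$ and all $|\theta-\theta_0|\le h$. Let $\bar C$ lie in the closed convex hull of the corresponding matrices $C_\theta$. We claim that
$$
\big\|(J+h\,\mathrm{Id})^{-1/2}\bar C\big\|\ge\sqrt{V^*(\theta_0)}-O(\sqrt h). \tag{9}
$$

By continuity, we may assume that $J$ is a finite convex combination. In the formula
$$
I_\theta(Q)=\int\frac{\langle b_z,\dot p_\theta\rangle\langle b_z,\dot p_\theta\rangle^\top}{\langle b_z,p_\theta\rangle}\,\nu(dz),
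$$
the denominator is at least one and $\nu$ has mass at most one. So $I_\theta(Q)$ is Lipschitz in $\theta$, uniformly in $Q$. It follows that $J\preceq I_{\theta_0}(Q)+O(h)\,\mathrm{Id}$ for some mixture $Q$. Mixing in $Q_0$ gives a channel $Q'$ with $J+h\,\mathrm{Id}\preceq(1+O(h))I_{\theta_0}(Q')$. Therefore
$$
\|(J+h\,\mathrm{Id})^{-1/2}C_{\theta_0}\|^2\ge V^*(\theta_0)/(1+O(h)).
$$
Replacing $C_{\theta_0}$ by $\bar C$ changes the norm by $O(h/\sqrt h)$, which proves (9).

Taking $J=I_\theta(Q)$ and $\bar C=C_\theta$, and minimizing over $Q$, shows that $\sqrt{V^*}$ is Hölder continuous with exponent $1/2$.

**Bounding the risk from below.** We decompose the information of a transcript as in Barnes et al. (2020). By (2), its density is $f_\theta(t)=\prod_i\langle b_{i,t},p_\theta\rangle$, which is bounded above and below. Its score is $\sum_i\xi_i$, where $\xi_i=\langle b_{i,t},\dot p_\theta\rangle/\langle b_{i,t},p_\theta\rangle$. For $i\ne j$, integrating first over $t$ gives
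$$
\mathbb E_\theta\,\xi_i\xi_j^\top=\int\dot p_\theta(x_i)\dot p_\theta(x_j)^\top\prod_{l\ne i,j}p_\theta(x_l)\,d\mu^n=0 .
$$
Similarly, $\mathbb E_\theta\xi_i=0$. Moreover, $\mathbb E_\theta\xi_i\xi_i^\top$ is the information at $\theta$ of the channel $b_{i,t}(x)\prod_{j\ne i}\langle b_{j,t},p_\theta\rangle\,\nu(dt)$.

Let $\theta_0$ be interior and $h$ small. Draw $\theta$ from a smooth density $\pi$ that is supported within distance $h$ of $\theta_0$ and has a finite information matrix $J_\pi$. Put $S=\nabla_\theta\log(\pi(\theta)f_\theta(t))$. The preceding calculation gives $\mathbb E\,SS^\top=nJ+J_\pi$, with $J$ as in (9).

We may assume that the risk is finite. Integration by parts in $\theta$ gives
$$
\mathbb E\,S(\hat\psi-\psi(\theta))^\top=\bar C:=\int C_\theta\,\pi(\theta)\,d\theta .
$$
Expanding a square as in (1) now yields
$$
n\,\mathbb E|\hat\psi-\psi(\theta)|^2\ge\operatorname{tr}\big(\bar C^\top(J+J_\pi/n)^{-1}\bar C\big).
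$$
For large $n$ we have $J_\pi/n\preceq h\,\mathrm{Id}$. Applying (9) and letting $h\to0$ proves the lower bound.

**Attaining the bound.** Use $Q_0$ in the first round. Let $\hat\theta$ be the point of a finite $1/n$-net of $\Theta$ whose output distribution is nearest to the observed frequencies. Then $\mathbb E_\theta|\hat\theta-\theta|^4=O(n_0^{-2})$, uniformly in $\theta$.

In the second round, use the channel of Lemma 1 at $\hat\theta$, with $1/\delta=\lceil\log n\rceil$. By the proof of that lemma, it can be built from any solution of the design problem. Its outputs have norm $O(\log n)$.

Condition on $\hat\theta$. Local unbiasedness cancels the linear term of the bias, so the bias of $\hat\psi$ is $O(|\hat\theta-\theta|^2\log n)$. Its variance is at most
$$
\frac{(1+5\delta)V^*(\hat\theta)+O(|\hat\theta-\theta|\log^2n)}{n-n_0}.
$$
After averaging over $\hat\theta$, the squared bias is $O(n^{-4/3}\log^2n)$. By the continuity proved above, the variance term is at most $(V^*(\theta)+o(1))/n$. Both bounds are uniform in $\theta$. ∎

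## 8 Generalization beyond Fisher information

Lemma 2 applies to any criterion that can be written as a linear program in a few conditional moments of the report. We give two examples on $k$ symbols, with rational inputs of bit length $L$.

**Unbiased mechanisms of minimum worst-case variance.** Given $a_1,\dots,a_k\in\mathbb Q^r$, we wish to minimize $\max_x\mathbb E[|Y-a_x|^2\mid x]$ subject to $\mathbb E[Y\mid x]=a_x$ for all $x$. McKenna et al. (2020) and Chaudhuri et al. (2022) approach versions of this problem by nonconvex numerical optimization. With no limit on the number of outputs, the global optimum can be found to additive error $2^{-b}$ in time $k^{O(r)}\operatorname{poly}(L+b)$.

The problem is a linear program in the conditional means of $(Y,|Y|^2)$, so we only need to justify a grid. The matrix of randomized response is invertible. It can therefore be decoded to give any conditional means within distance one of the $a_x$, with outputs bounded by a number $B\ge1$ of polynomial bit length. Hence we may restrict attention to channels whose conditional second moments are at most $2B^2$.

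Take such a channel and replace every output of norm above $2B^2/\delta$ by zero. Each conditional mean moves by at most $\delta$. We restore the means exactly by using suitably decoded randomized response with probability $\delta$, which adds at most $\delta B^2$ to the second moments. Unbiased rounding to a grid of spacing $\Delta$ adds at most $r\Delta^2/4$. Values of $\delta$ and $\Delta$ of polynomial bit length thus suffice.

**Testing composite hypotheses.** Let $\mathcal P_0$ and $\mathcal P_1$ be the convex hulls of two lists of distributions, of any length. The largest Hellinger affinity between $Q\mathcal P_0$ and $Q\mathcal P_1$ controls the error of testing one class against the other (Goldenshluger et al., 2015). For a channel with finitely many outputs, the minimax theorem gives
$$
2\max_{P_0,P_1}\sum_z\sqrt{QP_0(z)\,QP_1(z)}=\min_t\Big\{\max_{P_0}\mathbb E_{P_0}t(Z)+\max_{P_1}\mathbb E_{P_1}\frac1{t(Z)}\Big\},
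$$
where privacy allows us to restrict $t$ to values in $[1/(1+\lambda),1+\lambda]$.

Rounding $t$ to a grid of spacing $\Delta$ costs at most $2(1+\lambda)^2\Delta$. A linear function of $(t,1/t)$ changes monotonicity at most once, so it can be minimized over the grid by binary search and a check of the endpoints. Lemma 2 with reports $(t,1/t)$ therefore minimizes the largest affinity to additive error $2^{-b}$ in time $\operatorname{poly}(L+b)$.
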